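# Trading time for equivalence queries in learning conjunctions of modulo functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjunctions of modulo $p$ functions on $n$ variables, for a fixed prime $p$, are known to be learnable by linearization with $O(n^{p-1})$ equivalence queries. We give a deterministic algorithm that, for any $2\le s\le n$, learns a conjunction of $k$ such functions with $O(\min\{kn(n/s)^{p-2},\,n^{p-1}\})$ queries in time $(2n/s)^{O(s)}$. For odd $p$ and bounded $k$, this beats linearization by any constant factor in polynomial time, and by a power of $n$ in subexponential time. In time $2^{\varepsilon n}$ it attains the optimal order of queries for every $k$. The result holds for all prime power moduli and extends to adversarial noise.

*Keywords:* Learning with queries; Modulo functions; Time–query trade-offs

## 1. Introduction

Given integers $m\ge2$ and $n\ge1$, each vector $w\in Z_m^n$ determines a *modulo $m$ function* on $Z_m^n$,

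$$M_w(x)=\begin{cases}0&\text{if } w\cdot x\equiv0 \pmod m,\\ 1&\text{otherwise.}\end{cases}$$

We study the learning of conjunctions $M_{w_1}\wedge\dots\wedge M_{w_k}$.

Chen and Homer [6] learned disjunctions of modulo $p$ functions, for $p$ prime, and left conjunctions open. Bertoni, Cesa-Bianchi and Fiorino [4] learned conjunctions in polynomial time with $n^{p-1}+1$ equivalence queries, and Chen [5] obtained a similar bound. The method of [4] is linearization: the condition $w\cdot x\not\equiv0$ becomes a linear equation in the monomials of degree $p-1$. Identifying equal monomials, as Friedl et al. [10] do for random disequations, lowers the bound to $\binom{n+p-2}{p-1}+1$. Ivanyos [12] extended linearization to prime powers. For $k<p-1$ one can instead linearize $\prod_i w_i\cdot x$ and use $O(n^k)$ queries. At the other extreme, Littlestone's Winnow algorithm [14], with one weight for each $w$, needs only $O(kn\log m)$ queries but takes time $m^{\Theta(n)}$.

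Intermediate bounds have been studied for random instances. Courtois et al. [8] argued heuristically that $\varepsilon n^2$ quadratic equations can be solved in polynomial time. The closest rigorous result we know is due to Kothari, Metger, O'Donnell, Shutty and Wu [13]. They recover one hidden vector from $q$ random linear equations with binary errors in time $(q/n)^{O(\lceil n^2/q\rceil)}$. Over $Z_3$ such equations are disequations.

In this paper we prove a trade-off for adversarial counterexamples, any number of hidden vectors, and any prime power modulus. For $m=3$ and bounded $k$ it has the same form as the average-case trade-off of [13].

We use the equivalence query model [1,14]. In each trial the learner proposes a hypothesis $H:Z_m^n\to\{0,1\}$. Unless $H$ equals the target $T$, the learner receives an arbitrary $x$ with $H(x)\ne T(x)$. This counterexample is *positive* if $H(x)=0$ and *negative* if $H(x)=1$. As in [4], the number of queries means the number of counterexamples, and hypotheses need not be conjunctions. Our time bounds cover both constructing and evaluating hypotheses.

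## 2. Main result

The result to be improved is the following.

**Theorem 1** (see [4]). *For each fixed prime $p$, polynomial time and $n^{p-1}+1$ equivalence queries suffice to learn any conjunction of modulo $p$ functions over $Z_p^n$.*

From now on $m=p^\nu$ is a prime power and $d=m-1$. Put

$$N=\binom{n+p-2}{p-1}+1\quad\text{if }\nu=1,\qquad N=\binom{\nu n+d}{d}\quad\text{if }\nu>1.$$

For $w\in Z_m^n$, let $\bar w\in Z_p^{\nu n}$ list the base $p$ digits of the entries of $w$. We regard each example as a polynomial in these digits, as in linearization (cf. [4,12]).

**Fact 2.** *For every $x\in Z_m^n$ there is a polynomial $f_x$ over $Z_p$, in $\nu n$ variables and of degree at most $d$, such that $f_x(\bar w)=1-M_w(x)$ for all $w$. It can be computed in time polynomial in $\binom{\nu n+d}{d}$. The polynomials $f_x$ span a space of dimension at most $N$.*

**Proof.** For $\nu=1$ take $f_x(z)=1-(z\cdot x)^{p-1}$. Otherwise represent residues by $0,\dots,m-1$, and let $f_x(z)$ be the coefficient of $y^d$ in

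$$(1+y)^d\prod_{i=1}^n\prod_{b=0}^{\nu-1}\ \sum_{a=0}^{p-1}\binom{z_{ib}}{a}\left((1+y)^{p^bx_i}-1\right)^a .$$

In every term the degree in $z$ is at most the degree in $y$. Hence $\deg f_x\le d$, and multiplying modulo $y^m$ computes $f_x$ in the stated time. At $z=\bar w$ the expression equals $(1+y)^{d+w\cdot x}$. Since $(1+y)^m\equiv1\pmod{y^m}$ over $Z_p$, the exponent may be reduced modulo $m$. So the coefficient of $y^d$ is $1$ if $m$ divides $w\cdot x$, and $0$ otherwise. In both cases the dimension bound follows by counting monomials. □

We can now state the main result.

**Theorem 3.** *Let $s\ge2$ be an integer, and put*

$$D=\binom{\nu n+sd}{sd},\qquad R=\lceil D^{1/s}\rceil .$$

*There is a deterministic algorithm that, without knowing $k$, learns every conjunction of $k$ modulo $m$ functions over $Z_m^n$ in time $D^{O(1)}$ with at most*

$$\min\{(4ks+1)R,\ 4N/3\}$$

*equivalence queries. In particular, for fixed $m$, $k\ge1$ and $2\le s\le n$, it uses*

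$$O\big(\min\{kn(n/s)^{m-2},\ n^{m-1}\}\big)$$

*queries and time $(2n/s)^{O(s)}$.*

The algorithm imitates Winnow without listing the candidates $w$. A set of candidates is replaced by a space of low degree polynomials vanishing on it, and its cardinality is replaced by the codimension of that space.

Let $P$ be the $D$-dimensional space of polynomials over $Z_p$ of degree at most $sd$ in $\nu n$ variables. For a subspace $V\subseteq P$ write $\sigma(V)=D-\dim V$. Then

$$\sigma(U\cap V)=\sigma(U)+\sigma(V)-\sigma(U+V).\tag{1}$$

Call $V$ *closed* if $gf\in V$ whenever $f\in V$ and $\deg g+\deg f\le sd$. Such spaces are familiar from degree-bounded Gröbner basis computation [7]. Intersections of closed spaces are closed. For $f\in P$, let $\langle V,f\rangle$ be the smallest closed space containing $V$ and $f$. It can be computed in time $D^{O(1)}$: repeatedly find a basis of the elements of degree less than $sd$ and adjoin its products with the variables, until the dimension stops growing.

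The elements of $P$ vanishing at a given point form a closed space. Thus, if $V$ and $f$ vanish at a point, so does $\langle V,f\rangle$.

The proof rests on a classical inequality.

**Lemma 4** (Loomis–Whitney [15]). *Let $A$ be a finite set of $s$-tuples, and let $A_i$ be its image under deletion of the $i$th coordinate. Then $|A|^{s-1}\le\prod_{i=1}^s|A_i|$.*

We use it to show that if imposing $f=0$ changes the codimension little, then imposing $f=1$ leaves a small codimension. The second half of the proof is a weak form of Macaulay's bound on Hilbert functions [16].

**Lemma 5.** *If $V$ is closed and $\deg f\le d$, then*

$$\sigma(V)-\sigma(\langle V,f\rangle)\ \ge\ \sigma(\langle V,1-f\rangle)^{(s-1)/s}.$$

**Proof.** Put $U=\langle V,1-f\rangle$. Let $P'$ consist of the polynomials of degree at most $(s-1)d$, and let $h=\dim P'-\dim(U\cap P')$. Consider the linear map $g\mapsto fg+V$ from $P'$ to $\langle V,f\rangle/V$. If $g$ is in its kernel, then $g=fg+(1-f)g\in U$. The map therefore has rank at least $h$, and

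$$\sigma(V)-\sigma(\langle V,f\rangle)\ge h.$$

It remains to prove $\sigma(U)^{s-1}\le h^s$. Order monomials first by degree and then lexicographically. Call a monomial of $P$ *standard* if it is not the leading monomial of an element of $U$. There are $\sigma(U)$ standard monomials. Since the order respects degree, exactly $h$ of them lie in $P'$. Since $U$ is closed, every divisor of a standard monomial is standard.

Encode each standard monomial as a nondecreasing word of length $sd$ over $\{0,1,\dots,\nu n\}$, where a letter $i\ge1$ stands for the $i$th variable and $0$ stands for the factor $1$. Cut the word into $s$ blocks of length $d$. Deleting a block leaves a nondecreasing word of length $(s-1)d$ that encodes a standard monomial in $P'$. There are $h$ such words, so Lemma 4 gives $\sigma(U)^{s-1}\le h^s$. □

Next we choose the weights. Note that $R\ge2$. Put $J=s(R-1)$ and, for $0\le j\le J$,

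$$\rho_j=R-j/s,\qquad a_j=\rho_j^{\,1-s},\qquad c_j=a_j-a_{j-1},$$

where $a_{-1}=0$. The $c_j$ are positive and sum to $a_J=1$. Moreover,

$$c_j=(s-1)\int_{\rho_j}^{\rho_{j-1}}y^{-s}\,dy\qquad(1\le j\le J).\tag{2}$$

**Lemma 6.** *Let $u_0\ge\dots\ge u_J\ge0$ and $S=\sum_{j=0}^Jc_ju_j^{s-1}$. Then*

$$\sum_{j=1}^Jc_j\,(u_{j-1}^s-u_j^s)\le e\,S^{s/(s-1)}.$$

**Proof.** By monotonicity $a_ju_j^{s-1}\le S$, so $u_j\le\rho_jS^{1/(s-1)}$. For $j\ge1$ we have $\rho_{j-1}/\rho_j\le1+1/s$, and (2) gives

$$c_j\le\frac{s-1}{s}\,\rho_j^{-s}\le e\,\frac{s-1}{s}\,\rho_{j-1}^{-s}.$$

Also,

$$u_{j-1}^s-u_j^s=s\int_{u_j}^{u_{j-1}}y^{s-1}dy\le\frac{s}{s-1}\,u_{j-1}\,(u_{j-1}^{s-1}-u_j^{s-1}).$$

Combining the three estimates yields

$$c_j(u_{j-1}^s-u_j^s)\le e\,S^{1/(s-1)}\,a_{j-1}(u_{j-1}^{s-1}-u_j^{s-1}).$$

Summation by parts gives $\sum_{j=1}^Ja_{j-1}(u_{j-1}^{s-1}-u_j^{s-1})=S-u_J^{s-1}\le S$, and the lemma follows. □

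**Proof of Theorem 3.** Let the target be $T=M_{w_1}\wedge\dots\wedge M_{w_k}$.

*The algorithm.* We maintain closed spaces $V_0\subseteq V_1\subseteq\dots\subseteq V_J$. Initially $V_0=\{0\}$ and $V_j=P$ for $j\ge1$. Informally, $V_j$ describes the candidates that agree with all positive counterexamples and explain at least $j$ negative ones. For an example $x$ put

$$V_j^+=\langle V_j,f_x\rangle,\qquad V_j^-=\langle V_j,1-f_x\rangle,\qquad G(x)=\sum_{j=0}^Jc_j\big(\sigma(V_j)-\sigma(V_j^+)\big).$$

The hypothesis is defined by $H(x)=1$ if and only if $G(x)<1$. After a counterexample $x$, the spaces are updated simultaneously.

- If $x$ is positive, replace $V_j$ by $V_j^+$ for $0\le j\le J$.
- If $x$ is negative, replace $V_j$ by $V_j\cap V_{j-1}^-$ for $1\le j\le J$.

Both updates keep the spaces closed and nested.

As soon as $\lfloor N/3\rfloor$ negative counterexamples have been received, the algorithm enters a second phase. There it uses the same updates, but sets $H(x)=1$ if and only if $f_x\in V_0$. We analyze the first phase first.

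*The potential.* Let $\Phi=\sum_{j=0}^Jc_j\sigma(V_j)\ge0$. Initially $\Phi=DR^{1-s}\le R$. A positive counterexample decreases $\Phi$ by $G(x)\ge1$.

For a negative counterexample $x$, put $u_j=\sigma(V_j^-)^{1/s}$. This sequence is nonincreasing, and Lemma 5 gives

$$S=\sum_{j=0}^Jc_ju_j^{s-1}\le G(x)<1.$$

Since $V_j+V_{j-1}^-\subseteq V_j^-$, identity (1) yields

$$\sigma(V_j\cap V_{j-1}^-)-\sigma(V_j)\le u_{j-1}^s-u_j^s.\tag{3}$$

By Lemma 6, $\Phi$ increases by less than $3$. Furthermore $u_J^{s-1}\le S<1$, so the integer $\sigma(V_J^-)$ is zero. That is,

$$V_J^-=P.\tag{4}$$

If the first phase receives $q_+$ positive and $q_-$ negative counterexamples, the bounds on $\Phi$ give

$$q_+\le R+3q_-.\tag{5}$$

*Negative counterexamples.* Let $\lambda_i$ be the number of negative counterexamples $x$ received so far with $M_{w_i}(x)=0$. We claim that, for each $i$,

$$\lambda_i\le J\quad\text{and}\quad V_{\lambda_i}\text{ vanishes at }\bar w_i.\tag{6}$$

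This holds initially. For the next counterexample $x$ there are three cases.

1. If $x$ is positive, then $f_x(\bar w_i)=0$, so $V_{\lambda_i}^+$ vanishes at $\bar w_i$.
2. If $x$ is negative and $M_{w_i}(x)=1$, then $\lambda_i$ is unchanged and $V_{\lambda_i}$ can only shrink.
3. If $x$ is negative and $M_{w_i}(x)=0$, then $f_x(\bar w_i)=1$, so $V_{\lambda_i}^-$ vanishes at $\bar w_i$. This space does not contain the constant $1$, so (4) implies $\lambda_i<J$. The new $V_{\lambda_i+1}$ is contained in $V_{\lambda_i}^-$ and hence vanishes at $\bar w_i$.

This proves (6). Every negative counterexample increases some $\lambda_i$, so $q_-\le kJ$. By (5), the first phase receives at most $R+4kJ\le(4ks+1)R$ counterexamples.

*The second phase.* By (6), $V_0$ vanishes at every $\bar w_i$, and positive updates preserve this. Hence $f_x\in V_0$ implies $T(x)=1$, and the second phase receives no negative counterexample.

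In either phase, a positive counterexample has $f_x\notin V_0$. In the first phase this is because $f_x\in V_0$ would give $G(x)=0$. On the other hand, $V_0$ contains the polynomials of all earlier positive counterexamples. These polynomials are therefore linearly independent, and by Fact 2 there are at most $N$ of them.

The total number of counterexamples is thus at most $N+\lfloor N/3\rfloor\le4N/3$. If the second phase is reached, then $\lfloor N/3\rfloor\le kJ$, and the total is also at most $4\lfloor N/3\rfloor+2\le4kJ+R$. Both query bounds follow.

*Time.* The numbers $m,s,N,J$ are all $D^{O(1)}$. An update or an evaluation needs $O(J)$ closures and intersections, and arithmetic on rationals with $D^{O(1)}$ bits. So the total time is $D^{O(1)}$.

Finally,

$$D\le\Big(e\big(1+\tfrac{\nu n}{sd}\big)\Big)^{sd}.$$

For fixed $m$ and $s\le n$ this gives $R=O((n/s)^{m-1})$ and $D=(2n/s)^{O(s)}$, which proves the last assertion. □

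The next bound shows how few queries are possible regardless of time. It adapts the familiar construction of matching vectors from sets of equal size (cf. [9]).

**Proposition 7.** *Every deterministic algorithm that learns conjunctions of at most $k$ modulo $m$ functions over $Z_m^n$ needs at least*

$$\lfloor n/2\rfloor\cdot\min\Big\{k,\binom{\lceil n/2\rceil}{m-2}\Big\}$$

*equivalence queries. For fixed $m$ this is $\Omega(\min\{kn,n^{m-1}\})$.*

**Proof.** Choose a family of $\min\{k,\binom{\lceil n/2\rceil}{m-2}\}$ distinct subsets of $\{1,\dots,\lceil n/2\rceil\}$, each of size $m-2$. For $A$ in the family and $1\le i\le\lfloor n/2\rfloor$, put

$$x_{A,i}=(\mathbf 1_A,\mathbf 1_{\{i\}}),\qquad w_A=(\mathbf 1-\mathbf 1_A,\ v_A),$$

where $v_A\in\{0,1\}^{\lfloor n/2\rfloor}$ is arbitrary. The integer $w_A\cdot x_{B,i}=|B\setminus A|+v_{A,i}$ lies between $0$ and $m-1$. It is zero exactly when $A=B$ and $v_{A,i}=0$. Hence $\bigwedge_AM_{w_A}$ takes the value $v_{B,i}$ at $x_{B,i}$. Every labelling of these points is therefore realized by a target, and an adversary can return all of them in turn as counterexamples. □

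**Corollary 8.** *Fix a prime power $m\ge3$ and constants $\varepsilon>0$ and $0<\alpha<1$. For large $n$, conjunctions of $k\ge1$ modulo $m$ functions over $Z_m^n$ are learnable*

1. *in polynomial time with at most $\varepsilon n^{m-1}$ queries, if $k$ is fixed;*
2. *in time $2^{O(n^\alpha\log n)}$ with $O(k\,n^{m-1-\alpha(m-2)})$ queries;*
3. *in time $2^{\varepsilon n}$ with $O(\min\{kn,n^{m-1}\})$ queries, which is optimal for every $k$ up to a factor depending only on $m$ and $\varepsilon$.*

**Proof.** In Theorem 3 take, respectively, $s$ a large constant, $s=\lceil n^\alpha\rceil$, and $s=\lceil\delta n\rceil$ for a small constant $\delta>0$. Optimality follows from Proposition 7. □

Thus, for a fixed modulus, the gain in polynomial time is an arbitrarily large constant factor, while our smaller exponents need superpolynomial time. We do not claim that these running times are optimal. Some restriction on $k$ is necessary for a smaller exponent, since Proposition 7 forces $\Omega(n^{m-1})$ queries once $k\ge n^{m-2}$.

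The restriction to prime powers is also necessary for any bound polynomial in $n$ alone. For every other fixed modulus, Grolmusz [11] constructs superpolynomially many pairs $w_i,x_i\in Z_m^n$ with $w_i\cdot x_j\equiv0$ exactly when $i=j$. Conjunctions of the $M_{w_i}$ realize all labellings of the points $x_j$.

## 3. Learning with noise

The trade-off survives when some counterexamples are false.

We use the model of [2], with the conjunctions of at most $k$ modulo $m$ functions as the target class. At *noise rate $r$*, whenever $q$ counterexamples have been returned, there must be a target for which at most $rq$ of them are false. Here a counterexample is false if the target agrees at that point with the hypothesis it answered. The algorithm of [4] tolerates rates up to about $n^{1-p}$.

We modify our algorithm so that a positive counterexample demotes candidates instead of eliminating them, and no candidate falls below level $0$. A floor on the weights of Winnow was used in a similar way by Auer and Warmuth [3].

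**Corollary 9.** *Let $s,D,R$ be as in Theorem 3, and let $k\ge1$. Conjunctions of at most $k$ modulo $m$ functions over $Z_m^n$ are learnable at any noise rate $r<1/(26kR)$, in time $D^{O(1)}$ per trial, with at most*

$$\frac{26\,ksR}{1-26\,kRr}$$

*equivalence queries.*

**Proof.** Keep $V_0=\{0\}$ throughout, drop the terms with $j=0$ from $G$ and $\Phi$, and omit the second phase. Set $H(x)=1$ if and only if $G(x)<1/2$. The negative update is unchanged. After a positive counterexample, replace $V_j$ by $V_j^+\cap V_{j+R}$ for $1\le j\le J$, where $V_j=P$ for $j>J$. The spaces remain closed and nested, and initially $\Phi=0$.

Consider a positive counterexample $x$. Put $\delta_j=\sigma(V_j)-\sigma(V_j^+)\ge0$, so that $\delta_j=0$ for $j>J$. Since $V_j^++V_{j+R}\subseteq V_{j+R}^+$, identity (1) shows that $\sigma(V_j)$ decreases by at least $\delta_j-\delta_{j+R}$. For $R/s<y\le R$ we have

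$$(y-R/s)^{-s}\ge(1-1/s)^{-s}y^{-s}\ge2y^{-s}.$$

Hence (2) gives $c_{j+R}\ge2c_j$ for $1\le j\le J-R$. So $\Phi$ decreases by at least

$$\sum_{j=1}^Jc_j(\delta_j-\delta_{j+R})\ge G(x)/2\ge1/4.$$

For a negative counterexample $x$, define $u_j$ and $S$ as before, including $j=0$. Since $u_0\le R$, we have $c_0u_0^{s-1}\le1$, and Lemma 5 gives $S\le1+G(x)<3/2$. By (3) and Lemma 6, $\Phi$ increases by at most $e(3/2)^2<25/4$. Moreover $(1-c_0)u_J^{s-1}\le G(x)<1/2$ and $c_0\le1/2$, so (4) still holds. The two estimates on $\Phi$ give $q_+\le25q_-$.

Now take a run with $q$ counterexamples, and a target $\bigwedge_iM_{w_i}$ for which $E\le rq$ of them are false. Define $\lambda_i$ as before, except that a positive counterexample with $M_{w_i}(x)=0$ replaces $\lambda_i$ by $\max\{\lambda_i-R,0\}$. Invariant (6) survives this additional case, because $V_0=\{0\}$ and, for $j\ge1$, the new $V_j$ lies in the old $V_{j+R}$. The other cases are verified as before, since after a positive counterexample the new $V_j$ lies in $V_j^+$.

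Each true negative counterexample increases $\sum_i\lambda_i$, which never exceeds $kJ$. Each false positive one decreases this sum by at most $kR$, and no other counterexample changes it. Counting the false negative counterexamples as well, we get $q_-\le kJ+kRE$. Therefore

$$q\le26q_-\le26kR(s+rq),$$

and the bound follows. □

For fixed $m$ and $s\le n$, the tolerated rate is $\Omega((s/n)^{m-1}/k)$. When $k$ is fixed, any constant multiple of $n^{1-m}$ is therefore tolerated in polynomial time. With time $2^{\varepsilon n}$ per trial, $O(kn)$ queries suffice at a noise rate $\Omega(1/k)$ that does not depend on $n$.

## References

[1] D. Angluin, Queries and concept learning, *Machine Learning* **2** (1988) 319–342.

[2] P. Auer, On-line learning of rectangles in noisy environments, in: *Proc. 6th COLT* (1993) 253–261.

[3] P. Auer and M.K. Warmuth, Tracking the best disjunction, *Machine Learning* **32** (1998) 127–150.

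[4] A. Bertoni, N. Cesa-Bianchi and G. Fiorino, Efficient learning with equivalence queries of conjunctions of modulo functions, *Inform. Process. Lett.* **56** (1995) 15–17.

[5] Z. Chen, Disjunctions of negated counting functions are efficiently learnable with equivalence queries, in: *Proc. COCOON*, Lecture Notes in Computer Science **959** (Springer, 1995).

[6] Z. Chen and S. Homer, On learning counting functions with queries, in: *Proc. 7th COLT* (1994) 218–227.

[7] M. Clegg, J. Edmonds and R. Impagliazzo, Using the Groebner basis algorithm to find proofs of unsatisfiability, in: *Proc. 28th STOC* (1996) 174–183.

[8] N. Courtois, A. Klimov, J. Patarin and A. Shamir, Efficient algorithms for solving overdefined systems of multivariate polynomial equations, in: *Proc. EUROCRYPT* (2000) 392–407.

[9] Z. Dvir, P. Gopalan and S. Yekhanin, Matching vector codes, *SIAM J. Comput.* **40** (2011) 1154–1178.

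[10] K. Friedl, G. Ivanyos, F. Magniez, M. Santha and P. Sen, Hidden translation and orbit coset in quantum computing, in: *Proc. 35th STOC* (2003) 1–9.

[11] V. Grolmusz, Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs, *Combinatorica* **20** (2000) 71–86.

[12] G. Ivanyos, On solving systems of random linear disequations, arXiv:0704.2988 (2007).

[13] R. Kothari, T. Metger, R. O'Donnell, N. Shutty and K. Wu, Exponential quantum speedup for $\mathbb F_3^n$-Subset-Sum? Or, rigorous classical algorithms for Binary-Error LWE, arXiv:2609.40321 (2026).

[14] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2** (1988) 285–318.

[15] L.H. Loomis and H. Whitney, An inequality related to the isoperimetric inequality, *Bull. Amer. Math. Soc.* **55** (1949) 961–962.

[16] F.S. Macaulay, Some properties of enumeration in the theory of modular systems, *Proc. London Math. Soc.* **26** (1927) 531–555.
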